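\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{polyversion}{Theorem 1 (polynomial version)}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dConv}{\underline{\mathrm{d}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\tr}{tr}

\title{No Small Semi-Definite Relaxation is Tight\\ for Procrustes Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Procrustes matching (PM) asks for the orthogonal transformation and the
relabeling that best align two clouds of $n$ points in $\RR^d$. Dym and Lipman
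proved that a semi-definite relaxation of polynomial size solves PM when the
clouds are generic and exactly congruent. Measured clouds are never exactly
congruent, so one would like a relaxation which is tight on noisy inputs as
well, at least in low dimension.

We prove that no such relaxation has polynomial size. For every $d\ge 2$ and all
large $n$, a tight semi-definite relaxation of PM, with constraints independent
of the input, has size greater than $2^{n^{1/50}}$. The bound is unconditional,
assumes no symmetry of the relaxation, and holds in the plane, where PM can be
solved in polynomial time. Every smaller relaxation fails on open sets of inputs
with arbitrarily small relative noise. If its variables are polynomials of degree
$k$ in the orthogonal transformation, its relative error is at least
$10^{-4}k^{-4}n^{-8}$. For the Lasserre hierarchy we show that $\Omega(n^{1/6})$
levels are necessary.
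\end{abstract}

\section{Introduction}\label{sec:intro}

Aligning two sampled shapes, with no knowledge of which sample corresponds to
which, is a basic step in graphics, vision and morphology. Let the columns of
$P,Q\in\RR^{d\times n}$ be the two sets of samples. The Procrustes matching (PM)
problem is
\begin{equation}\label{e:pm}
 \dist^2(P,Q)=\min_{(R,X)\in G}E_{P,Q}(R,X),\qquad
 E_{P,Q}(R,X)=\fnorm{RP-QX}^2 ,
\end{equation}
where $G=\OO(d)\times\Pi_n$ consists of the pairs of an orthogonal matrix and a
permutation matrix.

Each half of this problem has a small exact convex formulation. The convex hull
of $\Pi_n$ is the Birkhoff polytope, and the convex hull of $\OO(d)$ is described
by one linear matrix inequality of size $2d$ (see \cite{SPW}). To couple the two
halves, Maron et al.\ \cite{Maron} introduced the semi-definite relaxation PM-SDP.
Dym and Lipman \cite{DL} proved that it recovers the solutions of PM when
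$\dist(P,Q)=0$ and $P$ satisfies mild conditions, and that the recovered
solutions are stable under small perturbations.

This leaves open whether convex relaxation can solve noisy problems exactly. One
may add variables and valid inequalities to PM-SDP, climb the Lasserre hierarchy
\cite{Lasserre}, or look for a different lifting altogether. In low dimension
there is reason for hope, since planar PM can be solved with $O(n^5)$ arithmetic
operations \cite{Rubix}. We show that all of these attempts fail, already in the
plane.

\subsection{Main results}

By a relaxation we mean a semi-definite program whose constraints depend only on
$d$ and $n$, and into which $G$ is lifted so that $E_{P,Q}$ becomes affine.
Section~\ref{sub:conditions} gives the definition. We write $\dConv^2(P,Q)$ for
its optimal value. Always $\dConv^2\le\dist^2$, and the relaxation is
\emph{tight} at $(P,Q)$ if equality holds. Where it is not tight, none of its
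minimizers is the lift of a solution of PM.

\begin{theorem}[general version]\label{th:main}
There is an absolute constant $n_0$ with the following property. Let $d\ge2$ and
$n\ge n_0$, and consider any semi-definite relaxation of PM of size at most
$2^{n^{1/50}}$. For every $\eta>0$ there is an open ball of inputs $(P,Q)$ on
which
\[
 \dConv^2(P,Q)<\dist^2(P,Q)\le\eta\,\fnorm{P}^2 .
\]
\end{theorem}

The center of the ball is a pair of clouds with mean zero, so centralizing the
input does not help. Since the ball is open, neither does excluding a set of
inputs of measure zero. The condition $d\ge 2$ is sharp, because for $d=1$ there
is a tight linear program of size $2n^2$.

On $G$ the objective is an affine function of $R\otimes X$. So
Theorem~\ref{th:main} also shows that the convex hull of
$\{R\otimes X:(R,X)\in G\}$ is not the linear image of a spectrahedron of size
$2^{n^{1/50}}$, although the convex hulls of both factors have small
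descriptions.

In the relaxations used in practice the lifted variables are polynomials. For
these we bound the error from below.

\begin{polyversion}
Suppose in addition that the lift has degree at most $k\ge1$ in $R$, with
arbitrary dependence on $X$. Then there is an open ball of inputs on which
\begin{equation}\label{e:gap}
 \dist^2(P,Q)-\dConv^2(P,Q)\ \ge\ \frac{\fnorm{P}^2}{10^4\,k^4\,n^8}
 \qquad\text{and}\qquad \dist^2(P,Q)\le\frac{\fnorm{P}^2}{n}.
\end{equation}
\end{polyversion}

Thus, within the size bound, the error cannot decay faster than a power of $k$.
In the plane a simple discretization attains a power of $k$
(Section~\ref{sub:examples}).

For the Lasserre hierarchy, whose first level is PM-SDP, part of the proof can be
skipped and the exponent improves.

\begin{theorem}\label{th:lasserre}
There is an absolute constant $C$ such that, if $d\ge2$ and $n\ge Ck^6$, then the
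level $k$ moment relaxation of PM satisfies \eqref{e:gap} on an open ball of
inputs.
\end{theorem}

Our hard clouds consist of three distant points and four tight clusters.
Optimizing over the rotation leaves a non-negative function $f$ of the
permutation, which is a linear function minus the square of another. It depends
only on the $4\times4$ table that counts matched pairs between clusters. We show
that a sum of squares of low degree which is close to $f$ on all tables cannot
follow $f$ at a nearby fictitious table having one entry equal to $-1$. A general
relaxation need not have low degree. However, it must handle every labeling of
the clusters, and we use this to convert small size into low degree.

\paragraph{Related work}
The tightness of particular semi-definite relaxations for rotation problems with
given correspondences is studied in \cite{Brynte,PFV}. Lasserre lower bounds for
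graph isomorphism \cite{OWWZ} are relevant to PM through the reduction in
\cite{DL}, but there the dimension grows with $n$. In fixed dimension PM can be
approximated by searching over rotations \cite{DK}. We know of no previously
published superpolynomial lower bound for relaxations of PM in a fixed dimension.

Lower bounds on the size of all relaxations of a problem go back to Yannakakis
\cite{Yan}. The semi-definite framework is developed in \cite{GPT,BPZ}. Lee,
Raghavendra and Steurer \cite{LRS} proved the first superpolynomial semi-definite
bounds, for NP-hard problems, and the strategy of converting size into degree is
theirs. Among problems solvable in polynomial time the main example is
non-bipartite matching. Exponential bounds for it are known for linear programs
\cite{Rothvoss} and for symmetric semi-definite programs \cite{Braun}, and were
recently announced for all semi-definite programs \cite{OpenAI}. The last result
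is the closest to ours, and it prompted the approach of Section~\ref{sec:size}.
We use no statement from it, and we claim no priority for the general purpose
Lemma~\ref{l:smooth}. The obstruction for matching is the family of odd set
inequalities. These are absent in PM, where the matching is bipartite, and the
obstruction of Sections~\ref{sec:instances} and~\ref{sec:degree} replaces them.

Lemma~\ref{l:sym} adapts to permutations a symmetrization method for sums of
squares which appears in Blekherman's theorem (see \cite{LPWY}) and in
\cite{RSST,Potechin}. The use of Markov's inequality in Lemma~\ref{l:markov}
follows \cite{EZ,NS}, and Lemma~\ref{l:mix} is a quasirandomness estimate in the
style of \cite{Gowers}.

\subsection{Conditions}\label{sub:conditions}

Fix $d$ and $n$. As in \cite{BPZ}, a \emph{semi-definite relaxation of size $r$}
consists of
\begin{enumerate}
\item a set $\F$, which is the intersection of the cone of positive
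semi-definite $r\times r$ matrices with an affine space;
\item a \emph{lift} $Y:G\to\F$;
\item for each input, an affine function $\ell_{P,Q}$ such that
$\ell_{P,Q}(Y(R,X))=E_{P,Q}(R,X)$ on $G$.
\end{enumerate}
Its value is $\dConv^2(P,Q)=\inf_{\F}\ell_{P,Q}$. Several semi-definite blocks,
second order cones and linear inequalities can be combined into one block
diagonal matrix. The lift has \emph{degree at most $k$ in $R$} if for each $X$
the entries of $Y(\cdot,X)$ are polynomials of degree at most $k$.

We do not assume that any of these objects can be computed efficiently, that the
lift is continuous, or that the relaxation is invariant to relabeling. The one
essential condition is that $\F$ does not depend on the input. Without such a
condition the optimal value could be written into a single constraint.

The noise in our examples is small compared with the size of the clouds, but not
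compared with the distance between their closest points. So there is no conflict
with the stability result of \cite{DL}, which concerns perturbations of one fixed
cloud. We have not optimized the exponents.

\subsection{Paper organization}

Section~\ref{sec:relaxations} gives examples of relaxations and describes their
dual certificates. Section~\ref{sec:instances} constructs the hard inputs and
eliminates the rotation. Section~\ref{sec:degree} rules out certificates of low
degree, which proves Theorem~\ref{th:lasserre}. Section~\ref{sec:size} passes
from size to degree and proves Theorem~\ref{th:main}. A regularity argument is
deferred to Appendix~\ref{a:smooth}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The rotation of the first two coordinates of
$\RR^d$ by the angle $\psi$ is $R_\psi$, and we identify their plane with
$\mathbb C$.

A permutation is regarded as a perfect matching between the columns of $P$ and
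the columns of $Q$, which we call the two \emph{sides}.

Constants in $O(\cdot)$ are absolute, and ``$n$ large'' means larger than an
absolute constant. Throughout, $\gamma=5\cdot10^{-4}$.

\section{Convex relaxations}\label{sec:relaxations}

\subsection{Examples}\label{sub:examples}

Let $v(R,X)$ be the vector of all monomials of degree at most $k$ in the entries
of $R$ and $X$. The \emph{level $k$ moment relaxation} has the lift $Y=vv^T$, and
its affine space is cut out by linear equations that hold for all these matrices.
Our results allow any choice of the equations, including all of them.

For $d=1$, lift $(R,X)$ to the pair $(\frac{1+R}2X,\frac{1-R}2X)$. Let $\F$
consist of the pairs of non-negative multiples of doubly stochastic matrices,
with total weight one. This polytope is the convex hull of the lifts, so the
relaxation is tight.

For $d=2$ and $k\ge2$, let $R_1,\dots,R_{4k}$ be the dihedral subgroup of
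$\OO(2)$ of order $4k$. Translates of the Fej\'er kernel, multiplied by
$(1\pm\det R)/2$, give polynomials $\rho_j\ge0$ on $\OO(2)$ of degree at most
$k+1$ with $\sum_j\rho_j=1$ and $\sum_j\rho_j(R)R_j=(1-1/k)R$. Lift $(R,X)$ to the
matrices $\rho_j(R)X$ and define $\F$ as for $d=1$. This linear program has size
$4kn^2$. It overestimates $\max_G\langle RP,QX\rangle$ by a factor of at most
$k/(k-1)$, so its error is at most $(\fnorm P^2+\fnorm Q^2)/(k-1)$.

\subsection{Properties}

Every lower bound proved by a relaxation has a sum of squares certificate in one
fixed space of functions. We need this space to be smooth along an arc of
rotations.

\begin{proposition}\label{p:cert}
For every relaxation of size $r$ there are $\psi_0\in\RR$, $K\ge1$, a compact
interval $I\supseteq[-1/K,1/K]$, and a space $V$ of real functions
$\varphi(\psi,X)$ on $I\times\Pi_n$, smooth in $\psi$, such that
$\dim V\le2(r+1)^2$ and:
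\begin{enumerate}
\item $\norm{\partial_\psi^2\varphi}_\infty\le K\norm{\varphi}_\infty$ for all
$\varphi\in V$.
\item If $\theta\le\dConv^2(P,Q)$, then
$E_{P,Q}(R_{\psi_0+\psi},X)-\theta=\norm{g(\psi,X)}^2$ for a vector valued
function $g$ whose coordinates lie in $V$.
\end{enumerate}
If the lift has degree at most $k$ in $R$, one can take $K=k^2$. For the level
$k$ moment relaxation one can take $K=k^2$, with $V$ consisting of restrictions
of polynomials of degree at most $k$ in $(R,X)$.
\end{proposition}

\begin{proof}
After restricting to the sum of the ranges of the matrices in $\F$, the set $\F$
contains a positive definite matrix. By strong duality, if $\ell_{P,Q}\ge\theta$
on $\F$ then $\ell_{P,Q}(Y)-\theta=\tr(AY)+\alpha$ on $\F$, for some $A\succeq0$
and $\alpha\ge0$. Append a diagonal entry $1$ to $Y$ and a diagonal entry
$\alpha$ to $A$. We obtain positive semi-definite matrices of size $r+1$ with
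\begin{equation}\label{e:factor}
 E_{P,Q}(R,X)-\theta=\tr\big(A\,Y(R,X)\big)\qquad\text{on }G .
\end{equation}

Suppose that $Y(R_{\psi_0+\psi},X)=C(\psi,X)^*C(\psi,X)$ with $C$ smooth in
$\psi$. Then the right hand side of \eqref{e:factor} is $\fnorm{CA^{1/2}}^2$. So
property~2 holds when $V$ is spanned by the real and imaginary parts of the
entries of $C$.

For a lift of degree at most $k$, take $\psi_0=0$ and $I=[-\pi,\pi]$. The matrix
Fej\'er--Riesz theorem \cite{DR} states that a positive semi-definite matrix
trigonometric polynomial of degree at most $k$ equals $C^*C$, where $C$ is a
square matrix polynomial of degree at most $k$ in $e^{i\psi}$. Apply it for each
$X$. Bernstein's inequality \cite{BE} then gives property~1 with $K=k^2$.

For the moment relaxation, \eqref{e:factor} is already a sum of squares of
polynomials of degree at most $k$, and Bernstein's inequality applies again.
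General lifts are treated in Appendix~\ref{a:smooth}.
\end{proof}

\section{Hard instances}\label{sec:instances}

\subsection{A quadratic inequality}

Fix an integer $m\ge3$. Suppose that both sides have $\nu\le n$ columns. A
\emph{typing} $x$ gives each column a type in $[4]$, subject to two conditions.
Each type is given to at least $m$ columns of $Q$. For $\sigma=1,2,3,4$, the
number of columns of type $\sigma$ in $P$ minus the number in $Q$ is
\begin{equation}\label{e:margins}
 m-1,\qquad 1,\qquad -2,\qquad 2-m ,
\end{equation}
respectively. In particular $m\le n/4$.

The \emph{table} $T$ of a permutation has entries $T_{\sigma\tau}$, the number of
columns of $P$ of type $\sigma$ matched to columns of $Q$ of type $\tau$. Every
non-negative integer matrix with the correct row and column sums is a table. With
$\Theta=2n^2$ put
\[
 c=\begin{pmatrix}
 0&2&\Theta&0\\
 0&0&0&\Theta\\
 \Theta-m+1&\Theta-m+1&0&m-1\\
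 \Theta&\Theta&0&0
 \end{pmatrix},\qquad
 \begin{aligned}
 c(T)&=\textstyle\sum_{\sigma,\tau}c_{\sigma\tau}T_{\sigma\tau},\\
 s(T)&=m-T_{14}-\tfrac12T_{13},\\
 f(T)&=c(T)-s(T)\big(s(T)-1\big).
 \end{aligned}
\]
We write $f_x(X)$ and $s_x(X)$ for the values at the table of $X$. Note that $f$
depends only on the off-diagonal entries of $T$.

Call $T$ \emph{admissible} if it vanishes at the six positions where $\Theta$
appears in $c$. By \eqref{e:margins}, an admissible table is determined by
$(t,u,v)=(T_{23},T_{21},T_{43})$ through
\begin{equation}\label{e:param}
 T_{12}=u+t-1,\qquad T_{34}=v+t-2,\qquad T_{14}=m-t ,
\end{equation}
with the diagonal given by the column sums. On these tables $s=t$ and
\begin{equation}\label{e:f}
 f=2u+(m-1)v+(t-2)(m-t).
\end{equation}

\begin{lemma}\label{l:f}
For every typing, $\min_X f_x(X)=0$ and $\max_X f_x(X)\le 2n^3+1$.
\end{lemma}

\begin{proof}
We have $0\le c(T)\le\Theta n$ and $-\frac14\le s(s-1)\le n^2$, which gives the
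upper bound. If $T$ is not admissible then $c(T)\ge\Theta-m+1\ge n^2$, so
$f\ge0$. If $T$ is admissible then $0\le t\le m$. For $t\in\{0,1\}$ we have
$f=c(T)\ge0$, and for $t\ge2$ all terms of \eqref{e:f} are non-negative. Finally,
$(t,u,v)=(2,0,0)$ defines a table with $f=0$.
\end{proof}

\subsection{The point clouds}

Let $x$ be a typing of the first $n-3$ columns on each side. We regard
$\Pi_{n-3}$ as the set of permutations that fix the last three columns.

\begin{lemma}\label{l:clouds}
Let $n$ be large and $H\ge n^4$. There are clouds $P_x,Q_x\in\RR^{d\times n}$ of
mean zero, with Frobenius norms $\sqrt H+O(n)$ and $\dist(P_x,Q_x)=O(n)$, such
that for all $X\in\Pi_{n-3}$
\[
 H\big(E_{P_x,Q_x}(R_{\psi_X},X)-\dist^2(P_x,Q_x)\big)=f_x(X)+O(n^{-2}),
 \qquad\text{where }\ \psi_X=\frac{s_x(X)-1/2}{H}.
\]
\end{lemma}

\begin{proof}
The clouds will lie in the plane $\mathbb C$. For fixed $X$, the maximum of
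$\langle RP,QX\rangle$ over $\OO(d)$ is the nuclear norm of $QXP^T$. So their
distance in $\RR^d$ equals their distance in the plane, and we may assume $d=2$.

Put $\kappa=1/(2H)$ and $y=(1,1,0,-1)$. Place the columns of $P$ of type $\sigma$
at $p_\sigma$, and the columns of $Q$ of type $\tau$ at $q_\tau$, where
\[
 p_1=\tfrac12,\quad p_2=i\kappa\Theta,\quad p_3=i\kappa(m-1),\quad p_4=0,\qquad
 q_\tau=2\kappa(c_{4\tau}-c_{1\tau})+iy_\tau .
\]
All these points have modulus at most $2$. The fourth row of $c$ exceeds the
second by $\Theta y$ and the third by $(m-1)y$. Hence
$\operatorname{Re}(\bar p_\sigma q_\tau)=\kappa(c_{4\tau}-c_{\sigma\tau})$ for all
$\sigma,\tau$. The imaginary part is $y_\tau/2$ for $\sigma=1$ and
$O(\kappa^2n^4)$ otherwise. Since the row and column sums of $T$ are fixed,
\[
 \sum_{\sigma,\tau}T_{\sigma\tau}\bar p_\sigma q_\tau
 =w_0-\kappa c(T)+i\big(s(T)-\tfrac12+O(\kappa^2n^5)\big),
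\]
where the error term is real and $w_0=O(n)$ does not depend on $T$.

Let $(z_1,z_2,z_3)=(2,i,-2-i)$, so that $\sum z_j=0$ and $\sum|z_j|^2=10$, and let
$\Lambda=\sqrt{H/10}$. The last three columns of $P$ are $\Lambda z_j+\xi$, and
those of $Q$ are $(\Lambda+\zeta)z_j+\xi'$. Here $\xi,\xi'=O(n)$ are chosen so
that both clouds have mean zero, and $\zeta=O(1)$ is defined by
$10\Lambda\zeta+3\bar\xi\xi'+w_0=0$. For $X\in\Pi_{n-3}$, the sum of $\bar pq$ over
all matched pairs is then
\[
 w(X)=H-\kappa c(T)+i\big(s(T)-\tfrac12+O(\kappa^2n^5)\big),
\]
and $E_{P,Q}(R_\psi,X)=\fnorm P^2+\fnorm Q^2-2\operatorname{Re}(e^{-i\psi}w(X))$.

Both clouds are within $O(n)$, in Frobenius norm, of $\Lambda Z_0$, where
$Z_0=(0,\dots,0,z_1,z_2,z_3)$. This gives the stated bounds on the norms and on
the distance. The $z_j$ have distinct non-zero moduli and span the plane. So
$\fnorm{RZ_0-Z_0X}$ is bounded below by a positive absolute constant whenever
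$X\notin\Pi_{n-3}$ or $R$ is a reflection. As $\Lambda\ge n^2/4$, such pairs are
not optimal for large $n$.

It remains to expand the objective. For $|\psi|\le2n/H$,
\begin{align*}
 \operatorname{Re}(e^{-i\psi}w(X))
 &=H-\kappa c(T)-\tfrac H2\psi^2+\big(s(T)-\tfrac12\big)\psi+O(\kappa^3n^6)\\
 &=H+\kappa\big(\tfrac14-f_x(X)\big)-\tfrac H2(\psi-\psi_X)^2+O(\kappa^3n^6).
\end{align*}
This range contains $\psi_X$ and the optimal angle $\arg w(X)$. By
Lemma~\ref{l:f}, the maximum over $\psi$ and $X$ is
$H+\kappa/4+O(\kappa^3n^6)$. Therefore
$E_{P,Q}(R_{\psi_X},X)-\dist^2(P,Q)=2\kappa f_x(X)+O(\kappa^3n^6)$. Multiply by
$H$ and use $\kappa\le n^{-4}$.
\end{proof}

\subsection{Eliminating the rotation}

Let $W$ be a space of real functions on $\Pi_{n-3}$. We say that $W$
\emph{certifies} the typing $x$ if some vector valued $h$ with coordinates in $W$
satisfies
\[
 \big|\,\norm{h(X)}^2-f_x(X)\big|\le\gamma\qquad\text{for all }X\in\Pi_{n-3}.
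\]
Given a relaxation, take $V,K,\psi_0$ from Proposition~\ref{p:cert} and set
\begin{equation}\label{e:W}
 W=\operatorname{span}\big\{\varphi(0,X),\ \partial_\psi\varphi(0,X),\
 X_{ij}\,\partial_\psi\varphi(0,X)\ :\ \varphi\in V,\ i,j\in[n]\big\}.
\end{equation}
Then $\dim W\le2(r+1)^2(n^2+2)$. This bound does not involve $K$.

\begin{proposition}\label{p:eliminate}
Let $n$ be large, and suppose that the space \eqref{e:W} fails to certify some
typing. Then for every $H\ge Kn^4$ there is an open ball of inputs, centered at
clouds of mean zero, on which
\[
 \dist^2(P,Q)-\dConv^2(P,Q)>\frac{\gamma}{2H},\qquad
 \dist^2(P,Q)=O(n^2),\qquad \frac H2\le\fnorm P^2\le2H .
\]
In particular, if $K=k^2$ then \eqref{e:gap} holds on such a ball.
\end{proposition}

\begin{proof}
Let $x$ be the typing. Take a ball of radius at most $1$ around
$(P_x,R_{\psi_0}Q_x)$, so small that throughout it the objective differs from the
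objective at the center by at most $1/(nH)$, uniformly on $G$. The last two
estimates hold on this ball by Lemma~\ref{l:clouds}.

Suppose that the first estimate fails at some $(P,Q)$ in the ball. Apply
Proposition~\ref{p:cert} with $\theta=\dist^2(P,Q)-\gamma/(2H)$ to obtain $g$.
Since $|\psi_X|\le2n/H\le1/K$, Lemma~\ref{l:clouds} gives
\begin{equation}\label{e:gvalue}
 H\norm{g(\psi_X,X)}^2=f_x(X)+\gamma/2+O(1/n),\qquad X\in\Pi_{n-3}.
\end{equation}
Everywhere $\norm g^2\le E_{P,Q}+1=O(H)$. For each unit vector $e$ the function
$\langle e,g\rangle$ lies in $V$, and so $\norm{\partial_\psi^2g}=O(K\sqrt H)$.
Define
\[
 h(X)=\sqrt H\,\big(g(0,X)+\psi_X\,\partial_\psi g(0,X)\big).
\]
Its coordinates lie in $W$, because $\psi_X$ is affine in $X$. By Taylor's
theorem,
\[
 \norm{h(X)-\sqrt H\,g(\psi_X,X)}=O(KH\psi_X^2)=O(Kn^2/H)=O(n^{-2}).
\]
The quantity in \eqref{e:gvalue} is $O(n^3)$, so
$\norm{h(X)}^2=f_x(X)+\gamma/2+O(n^{-1/2})$. For large $n$ this means that $W$
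certifies $x$, a contradiction.

For the last statement take $H=k^2n^4$, and note that
$\gamma/(2H)\ge\gamma\fnorm P^2/(4H^2)$.
\end{proof}

\section{Certificates of low degree}\label{sec:degree}

Given an integer $D\ge1$, choose
\begin{equation}\label{e:parameters}
 \Delta=10D,\qquad m=10^5\Delta^2,\qquad L=2\Delta^2m^2,\qquad N=8L=O(D^6).
\end{equation}
Let $x_0$ be a typing of $N$ columns on each side in which every type is given to
$2L$ columns of $Q$.

\begin{proposition}\label{p:degree}
No vector valued polynomial $h$ of degree at most $D$ satisfies
$\big|\norm{h(Z)}^2-f_{x_0}(Z)\big|\le10^{-3}$ for all $Z\in\Pi_N$.
\end{proposition}

The proof rests on two lemmas. Let $\EE_T$ denote the average over the
permutations with table $T$. For a $4\times4$ matrix $J$ of non-negative integers,
let $|J|$ be the sum of its entries and put
\[
 T^{\underline J}=\prod_{\sigma,\tau}
 T_{\sigma\tau}(T_{\sigma\tau}-1)\cdots(T_{\sigma\tau}-J_{\sigma\tau}+1).
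\]

\begin{lemma}\label{l:sym}
Let $h$ be a vector valued polynomial of degree at most $D$ on $\Pi_N$. There are
polynomials $S_J$, each a sum of squares of degree at most $2D$, such that for
every table $T$
\[
 \EE_T\norm h^2=\sum_{|J|\le8D}T^{\underline J}\,S_J(T).
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is scalar. The number of permutations with table $T$ is the
product of the factorials of the row and column sums, divided by
$\prod T_{\sigma\tau}!$. So a partial matching $e$ with table $J(e)$ is contained
in a random permutation with table $T$ with probability
$\alpha_eT^{\underline{J(e)}}$, where $\alpha_e>0$ does not depend on $T$. Apply
the same formula to the columns not covered by $e$. It shows that the conditional
mean of $h$, given that the permutation contains $e$, is a polynomial $h_e(T)$ of
degree at most $D$.

Let $\mathcal G$ be the group of relabelings of the two sides that preserve
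types. It is a product of eight symmetric groups, and its orbits on $\Pi_N$ are
the sets of permutations with a given table. Fix a set $\mathcal I$ containing $D$
columns of each type on each side, and let $\mathcal H\le\mathcal G$ be its
pointwise stabilizer.

First suppose that $h$ is $\mathcal H$-invariant. Let $e$ range over the partial
matchings that cover $\mathcal I$ and all of whose pairs meet $\mathcal I$. Each
has at most $8D$ pairs, and every permutation contains exactly one of them. Two
permutations with the same table and the same $e$ lie in one $\mathcal H$-orbit.
So $h$ equals $h_e(T)$ on all of them, and
$\EE_Th^2=\sum_e\alpha_eT^{\underline{J(e)}}h_e(T)^2$, as required.

We reduce the general case to this one. Let $\mathcal P$ be the
$\mathcal G$-module of functions on $\Pi_N$ of degree at most $D$. Every monomial
of degree at most $D$ has a translate which involves only columns in $\mathcal I$.
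So $\mathcal P$ is generated by $\mathcal H$-invariant functions, and each of its
irreducible constituents $U$ contains an $\mathcal H$-invariant unit vector
$u_U$. Write $h=\sum_{U,i}\iota_{U,i}(u_i)$, where $U$ runs over the inequivalent
constituents, $(u_i)$ is an orthonormal basis of $U$, and the linear maps
$\iota_{U,i}:U\to\mathcal P$ are equivariant.

Fix $Z$ with table $T$, and define $a_{U,i}\in U$ by
$\iota_{U,i}(\cdot)(Z)=\langle a_{U,i},\cdot\rangle$. Real irreducible
representations of $\mathcal G$ are absolutely irreducible, so Schur
orthogonality gives
\[
 \EE_Th^2=\EE_{\pi\in\mathcal G}\Big(\sum_{U,i}\langle a_{U,i},\pi u_i\rangle\Big)^2
 =\sum_{U,i}\frac{\norm{a_{U,i}}^2}{\dim U}
 =\sum_{U,i}\EE_T\,\iota_{U,i}(u_U)^2 .
\]
The functions $\iota_{U,i}(u_U)\in\mathcal P$ are $\mathcal H$-invariant and do
not depend on $T$.
\end{proof}

\begin{lemma}\label{l:markov}
Let $B\subset\RR^3$ be a box with integer corners and sides $l_i\ge2\Delta^2$. Let
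$B'$ be obtained by extending the $i$-th side by $l_i/\Delta^2$ at both ends, for
each $i$. If a polynomial $p$ of degree at most $\Delta$ satisfies $|p|\le1$ at
the integer points of $B$, then on $B'$
\[
 |p|\le512,\qquad|\partial_ip|\le1024\,\Delta^2/l_i .
\]
\end{lemma}

\begin{proof}
Consider first one variable, and let $M$ be the maximum of $|p|$ on an interval
of length $l$. Markov's inequality \cite{BE} gives $|p'|\le2\Delta^2M/l\le M$
there. Every point is within $1/2$ of an integer, so $M\le1+M/2$ and $M\le2$. By
the extremal property of the Chebyshev polynomial \cite{BE}, on the extended
interval
\[
 |p|\le2\cosh\big(\Delta\operatorname{arccosh}(1+2/\Delta^2)\big)\le2\cosh2<8 .
\]
Applying this to one variable at a time gives $|p|\le8^3$ on $B'$. The bound on
the derivatives is Markov's inequality on $B'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:degree}]
Suppose that $h$ exists. Equations \eqref{e:param}, with the diagonal given by
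the column sums, define a matrix $T(t,u,v)$ for all real $t,u,v$. Substituting it
in the formula of Lemma~\ref{l:sym} gives a polynomial $\Phi(t,u,v)$ of degree at
most $\Delta$. Collect the terms with $J_{21}=0$ into $\Phi_0$. The other terms
are divisible by $T_{21}=u$, so
\[
 \Phi=\Phi_0+u\,\Phi_1
\]
for a polynomial $\Phi_1$. Whenever $T(t,u,v)$ is a table, both summands are
non-negative and $|\Phi-f|\le10^{-3}$. Here $f$ is the polynomial \eqref{e:f}.

We use the box and the two points
\[
 B=[2,m]\times[m^2,m^2+L]\times[0,m],\qquad z=(0,1,2),\qquad z_*=(2,-1,0).
\]
By \eqref{e:parameters}, Lemma~\ref{l:markov} applies to $B$, and both points lie
in $B'$. The point $z$ and all integer points of $B$ define tables, since their
off-diagonal entries are non-negative and sum to at most $2L$ in each column. The
point $z_*$ does not define a table.

Since $f(z_*)=-2$, Lemma~\ref{l:markov} applied to $10^3(\Phi-f)$ gives
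\begin{equation}\label{e:upper}
 \Phi(z_*)\le-2+0.512<-1 .
\end{equation}

We now bound $\Phi(z_*)$ from below. At $z$ we have $f=0$ and $u=1$, so
$\Phi_1(z)\le10^{-3}$. At the integer points of $B$,
\[
 0\le\Phi_1\le\frac{f+10^{-3}}u\le\frac{2u+\frac54m^2+10^{-3}}{u}\le4 .
\]
The $\ell_1$ distance between $z$ and $z_*$ is $6$. So Lemma~\ref{l:markov}
applied to $\Phi_1/4$ gives
\[
 \Phi_1(z_*)\le10^{-3}+6\cdot4\cdot\frac{1024\,\Delta^2}{m-2}<\frac12 .
\]
All entries of $T(z_*)$ other than $T_{21}$ are non-negative integers. Hence
$T(z_*)^{\underline J}\ge0$ whenever $J_{21}=0$. The polynomials $S_J$ are
non-negative everywhere, so $\Phi_0(z_*)\ge0$. It follows that
$\Phi(z_*)=\Phi_0(z_*)-\Phi_1(z_*)>-1/2$, which contradicts \eqref{e:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lasserre}]
For the level $k$ relaxation, $K=k^2$ and the space \eqref{e:W} consists of
polynomials of degree at most $D=k+1$. If $C$ is large enough then $n$ is large
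and $n-3\ge N$. Extend $x_0$ to $n-3$ columns by giving type $1$ to all new
columns. If $W$ certified this typing, restriction to the permutations that fix
the new columns would contradict Proposition~\ref{p:degree}. Now apply
Proposition~\ref{p:eliminate}.
\end{proof}

\section{Certificates of small size}\label{sec:size}

In this section we show that a space which certifies every typing is large.

\begin{proposition}\label{p:size}
Let $n$ be large, $D=\lceil n^{1/49}\rceil$, and let $m$ be as in
\eqref{e:parameters}. If a space $W$ of functions on $\Pi_{n-3}$ certifies all
typings, then $\dim W>2^{D/4}$.
\end{proposition}

We will replace each column of $x_0$ by a block of columns, and fix one
permutation of the enlarged instance. Every $Z\in\Pi_N$ is then represented by a
distribution on typings. Averaging certificates over these distributions produces
a certificate for $x_0$. The next two lemmas show that it can be chosen to have
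very little weight in high degrees.

\subsection{Averaging}

Let $\Omega$ and $\mathcal B$ be finite sets with the uniform probability
measures. Suppose that for every $\beta\in\mathcal B$ and $y\in[N]$ we have a
probability distribution $\mu_{\beta,y}$ on $\Omega$, and put
$\A_y\phi(\beta)=\EE_{\omega\sim\mu_{\beta,y}}\phi(\omega)$. We call this family
\emph{$\lambda$-mixing} if
\[
 \norm{\A_y\phi-\EE\phi}_{L^2(\mathcal B)}\le\lambda\norm\phi_{L^2(\Omega)}
 \qquad\text{for all }\phi:\Omega\to\RR\text{ and }y\in[N].
\]
For $\beta\in\mathcal B^l$ and $y\in[N]^l$, let $\mu_{\beta,y}$ be the product
distribution on $\Omega^l$. Let $e_0,\dots,e_N$ be the standard basis of
$\RR^{N+1}$. For $\epsilon>0$ put
\[
 b_y=(e_0+\epsilon e_{y_1})\otimes\dots\otimes(e_0+\epsilon e_{y_l}).
\]

\begin{lemma}\label{l:smooth}
Suppose that the family is $\lambda$-mixing, and let $F$ map $\Omega^l$ to
positive semi-definite $\rho\times\rho$ matrices. Then there are
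$\beta\in\mathcal B^l$ and a matrix $\Gamma\succeq0$ with
$\fnorm\Gamma\le(1+N\lambda/\epsilon^2)^l\max_\omega\fnorm{F(\omega)}$, such that
\[
 \EE_{\omega\sim\mu_{\beta,y}}\,w^TF(\omega)w=(b_y\otimes w)^T\,\Gamma\,(b_y\otimes w)
 \qquad\text{for all }y\in[N]^l,\ w\in\RR^\rho .
\]
\end{lemma}

\begin{proof}
We use the standard inequality (see \cite[Chapter X]{Bhatia})
\begin{equation}\label{e:sqrt}
 \fnorm{(A^{1/2}-B^{1/2})^2}\le\fnorm{A-B},\qquad A,B\succeq0 .
\end{equation}
To verify it, let $e$ be a unit eigenvector of $A^{1/2}-B^{1/2}$ with eigenvalue
$\delta$. Then $|e^T(A-B)e|=|\delta|\,e^T(A^{1/2}+B^{1/2})e\ge\delta^2$. Square
this and sum over an orthonormal eigenbasis.

We first treat one coordinate. Let $M(\omega)\succeq0$, $\omega\in\Omega$, be
matrices of any size. For $\beta\in\mathcal B$ define the symmetric matrices
\[
 S_0=(\EE M)^{1/2},\qquad
 S_y=\epsilon^{-1}\big((\A_yM(\beta))^{1/2}-S_0\big),\quad y\in[N].
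\]
Let $S=(S_0\ S_1\ \cdots\ S_N)$ and $M'(\beta)=S^TS$. Since
$(S_0+\epsilon S_y)^2=\A_yM(\beta)$, for every vector $w$
\begin{equation}\label{e:step}
 \big((e_0+\epsilon e_y)\otimes w\big)^TM'(\beta)\big((e_0+\epsilon e_y)\otimes w\big)
 =w^T\A_yM(\beta)\,w .
\end{equation}
Moreover $\fnorm{S^TS}=\fnorm{SS^T}$, so by \eqref{e:sqrt}
\[
 \fnorm{M'(\beta)}\le\sum_{y=0}^N\fnorm{S_y^2}
 \le\fnorm{\EE M}+\epsilon^{-2}\sum_{y=1}^N\fnorm{\A_yM(\beta)-\EE M}.
\]
Apply the mixing property to each entry of $M$. The triangle inequality in
$L^2(\mathcal B)$ gives
\begin{equation}\label{e:growth}
 \big(\EE_\beta\fnorm{M'}^2\big)^{1/2}
 \le(1+N\lambda/\epsilon^2)\big(\EE_\omega\fnorm M^2\big)^{1/2}.
\end{equation}

Now put $\Gamma_0=F$. Given
$\Gamma_{j-1}(\beta_1,\dots,\beta_{j-1},\omega_j,\dots,\omega_l)$, apply the
construction in the variable $\omega_j$, for each value of the other variables.
This defines $\Gamma_j(\beta_1,\dots,\beta_j,\omega_{j+1},\dots,\omega_l)$. We
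place the new tensor factor in position $j$. By \eqref{e:step} and induction,
$\Gamma_l(\beta)$ satisfies the required identity for every $\beta$. By
\eqref{e:growth}, each step multiplies the root mean square of the Frobenius norm
by at most $1+N\lambda/\epsilon^2$. Hence some $\beta$ also satisfies the norm
bound.
\end{proof}

We next describe a single block. Let $a\ge2$ be an integer, and put $N_1=Na$ and
$N_2=N_1+N$. Let $\Omega$ consist of the pairs $(U,U')$ with $U\subset[N_2]$,
$|U|=a+1$ and $U'\subset[N_1]$, $|U'|=a$. Let $\mathcal B$ be the symmetric group
on $[N_2]$. To sample from $\mu_{\beta,y}$, choose $U'$ uniformly and set
\begin{equation}\label{e:block}
 U=\beta\big(U'\cup\{N_1+y\}\big).
\end{equation}

\begin{lemma}\label{l:mix}
This family is $\sqrt{3/a}$-mixing.
\end{lemma}

\begin{proof}
For uniform $\beta$ the pair $(U,U')$ is uniform. So $\A_y\phi$ has mean
$\EE\phi$, and we must bound its variance. Let $\pi(\beta)$ be the permutation
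matrix of $\beta$ acting on the $(a+1)$-subsets of $[N_2]$. Let $M$ be the square
matrix with entry $\phi(U,U')$ in row $U'\cup\{N_1+y\}$ and column $U$, and with
all other rows zero. Then
\[
 \A_y\phi(\beta)=\binom{N_1}a^{-1}\tr\big(M\pi(\beta)\big),\qquad
 \fnorm M^2=\binom{N_1}a\binom{N_2}{a+1}\norm\phi_{L^2}^2 .
\]
The representation $\pi$ is a sum of pairwise inequivalent, absolutely
irreducible representations. The non-trivial ones have dimensions
$\binom{N_2}j-\binom{N_2}{j-1}\ge N_2-1$, for $1\le j\le a+1$. By Schur
orthogonality, the variance of $\tr(M\pi(\beta))$ is at most
$\fnorm M^2/(N_2-1)$. Finally,
\[
 \frac{\binom{N_2}{a+1}}{(N_2-1)\binom{N_1}a}
 =\frac{N_2}{(N_2-1)(a+1)}\prod_{j=1}^{N-1}\frac{N_1+j}{N_1+j-a}
 \le\frac1a\Big(\frac N{N-1}\Big)^{N-1}\le\frac3a . \qedhere
\]
\end{proof}

\subsection{From size to degree}

\begin{proof}[Proof of Proposition~\ref{p:size}]
Suppose that $\rho=\dim W\le2^{D/4}$. Choose
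\[
 l=2N,\qquad \epsilon^2=\frac1{2l},\qquad a=192N^6 .
\]
The family of Lemma~\ref{l:mix} then has $\lambda=1/(8N^3)$, so that
$(1+N\lambda/\epsilon^2)^l=(1+1/l)^l\le3$.

Replace each of the $l$ columns of $x_0$ by a block. The block has $N_2$ columns
on the side of the original column, indexed by $[N_2]$, and $N_1$ columns on the
opposite side, indexed by $[N_1]$. Each side now has $N(N_1+N_2)=O(D^{48})$
columns, which is at most $n-3$ for large $n$. Add columns of type $1$ to reach
$n-3$, and match them to each other in a fixed way.

A point $\omega\in\Omega^l$ gives a pair $(U,U')$ in each block. Call these
columns \emph{marked}. Let $x(\omega)$ give the marked columns the type of the
original column of their block, and give type $1$ to all other columns. Each
block has one more marked column on its original side than on the opposite side.
So \eqref{e:margins} holds for the types $2,3,4$, and hence for type $1$. Every
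type occurs at least $2L$ times in $Q$. Thus $x(\omega)$ is a typing.

A point $\beta\in\mathcal B^l$ defines a permutation $X(\beta)$ as follows. In
block $i$, match column $j\in[N_1]$ of the opposite side to column $\beta_i(j)$.
Call the remaining columns $\beta_i(N_1+y)$, $y\in[N]$, the \emph{ports} of the
block. For all $i,j\in[N]$, match port $j$ of the block of the $i$-th column of
$P$ to port $i$ of the block of the $j$-th column of $Q$.

For $Z\in\Pi_N$, let $y(Z)\in[N]^l$ list the partner of each of the $2N$ original
columns. Let $\omega$ lie in the support of $\mu_{\beta,y(Z)}$. By
\eqref{e:block}, the two columns of a pair inside a block are both marked or both
unmarked, and so have the same type. The pair of ports belonging to $(i,j)$ has
both ends marked if $Z$ matches $i$ to $j$, and neither end marked otherwise. So
the table of $X(\beta)$ under $x(\omega)$ agrees off the diagonal with the table
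of $Z$ under $x_0$, and
\begin{equation}\label{e:same}
 f_{x(\omega)}(X(\beta))=f_{x_0}(Z).
\end{equation}

Next we normalize the certificates. Fix a basis of $W$, and choose
$X_1,\dots,X_\rho\in\Pi_{n-3}$ to maximize the absolute value of the determinant
of its values. By Cramer's rule, the basis $w_1,\dots,w_\rho$ with
$w_i(X_j)=\delta_{ij}$ satisfies $|w_i|\le1$ everywhere. Write
$w=(w_1,\dots,w_\rho)^T$. Let $h_\omega$ be a certificate for $x(\omega)$, and let
$F(\omega)$ be the Gram matrix of $h_\omega(X_1),\dots,h_\omega(X_\rho)$. Since
$h_\omega=\sum_iw_i\,h_\omega(X_i)$, we have, using Lemma~\ref{l:f},
\[
 \norm{h_\omega(X)}^2=w(X)^TF(\omega)w(X),\qquad
 \fnorm{F(\omega)}\le\tr F(\omega)\le3n^3\rho,\qquad\norm{w(X)}^2\le\rho .
\]

Take $\beta$ and $\Gamma$ from Lemma~\ref{l:smooth}, so that
$\fnorm\Gamma\le9n^3\rho$, and put
\[
 g(Z)=\Gamma^{1/2}\big(b_{y(Z)}\otimes w(X(\beta))\big).
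\]
Then $\norm{g(Z)}^2$ is the mean of $\norm{h_\omega(X(\beta))}^2$ over
$\omega\sim\mu_{\beta,y(Z)}$. By \eqref{e:same}, it is within $\gamma$ of
$f_{x_0}(Z)$.

Expand the tensor product $b_{y(Z)}$ and keep the terms that contain $\epsilon$
to a power at most $D$. Let $h(Z)$ be the result of using this truncation in the
definition of $g$. Each vector $e_{y_i(Z)}$ is a linear function of $Z$, so $h$
is a polynomial of degree at most $D$. The discarded terms are orthogonal, and
their squared norms sum to
$\sum_{j>D}\binom lj\epsilon^{2j}\le\sum_{j>D}2^{-j}=2^{-D}$. Therefore
\[
 \norm{g(Z)-h(Z)}^2\le9n^3\rho^2\,2^{-D}\le9n^3\,2^{-D/2}.
\]
Since $\norm{g(Z)}^2\le3n^3$, we obtain for large $n$
\[
 \big|\norm{h(Z)}^2-f_{x_0}(Z)\big|\le\gamma+O(n^32^{-D/4})\le10^{-3}
 \qquad\text{for all }Z\in\Pi_N .
\]
This contradicts Proposition~\ref{p:degree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
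Let $r\le2^{n^{1/50}}$, and let $D$ and $m$ be as in Proposition~\ref{p:size}. For
large $n$, the space \eqref{e:W} has dimension at most
$2(r+1)^2(n^2+2)\le2^{D/4}$. So it fails to certify some typing, and
Proposition~\ref{p:eliminate} applies. On the resulting ball the relaxation is not
tight, and $\dist^2(P,Q)=O(n^2/H)\fnorm P^2$. Taking $H$ large enough gives the
general version. If the lift has degree at most $k$ in $R$, then $K=k^2$, and the
last statement of Proposition~\ref{p:eliminate} gives the polynomial version.
\end{proof}

\appendix
\section{Smoothness}\label{a:smooth}

We complete the proof of Proposition~\ref{p:cert} for an arbitrary lift. Among
all matrices $A$ that occur in \eqref{e:factor}, choose finitely many,
$A_1,\dots,A_p$, which span the others. By \eqref{e:factor}, the functions
$\tr(A_jY(R,X))$ are polynomials in $R$ for each $X$. Let $\tilde Y(\psi,X)$ be the
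unique matrix of least Frobenius norm in the non-empty closed convex set
\[
 \{M\succeq0:\ \tr(A_jM)=\tr(A_jY(R_\psi,X))\text{ for all }j\in[p]\}.
\]
By linearity, every identity \eqref{e:factor} remains true at $R=R_\psi$ with
$\tilde Y$ in place of $Y$.

By the Tarski--Seidenberg theorem, for each $X$ the matrix
$\tilde Y(\psi,X)^{1/2}$ is a semi-algebraic function of $\tan(\psi/2)$. A
semi-algebraic function of one variable is analytic outside a finite set
\cite{BCR}. Since $\Pi_n$ is finite, there are $\psi_0$ and a compact interval $I$
with $0$ in its interior such that $C(\psi,X)=\tilde Y(\psi_0+\psi,X)^{1/2}$ is
smooth on $I$ for all $X$.

Let $V$ be spanned by the entries of $C$. Then property~2 holds as before. The
linear map $\partial_\psi^2$ is bounded on the finite dimensional space $V$. So
property~1 and the inclusion $I\supseteq[-1/K,1/K]$ hold once $K$ is large enough.

\end{document}
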